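# The computational price of estimating the Sketched Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sketched Wasserstein Distance $W^S$ between two mixtures of $K$ known distributions is the Wasserstein distance between their mixture weights. The model is linear, its log-likelihood is concave, and $W^S$ is the value of a linear program. For well conditioned and well separated components, a least squares plug-in estimator is known to be nearly minimax. We determine the worst-case cost of requiring polynomial running time when these conditions are dropped.

For arbitrary components, the maximum likelihood plug-in matches the minimax risk at sample size $N$, up to a constant, once it is given of order $KN\log(KN)$ observations. Our main result is that the factor $K$ cannot be replaced by any smaller power of $K$. Assuming subexponential hardness of learning parity with noise, we construct topic matrices with anchor words for which $W^S$ can be estimated, uniformly over all weights, from $(\log K)^{O(1)}$ observations, while every polynomial-time estimator has constant error with $K^{1-\delta}$ observations. Polynomial hardness gives the same statement with $K^\delta$ in place of $(\log K)^{O(1)}$. For statistical query algorithms the separation is unconditional.

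**Keywords:** Mixture distribution, Wasserstein distance, minimax risk, computational lower bound, convex model, topic model.

## 1 Introduction

This paper asks whether the Sketched Wasserstein Distance of Bing, Bunea and Niles-Weed [6] can be estimated at the minimax rate, for arbitrary known mixture components, by a procedure that runs in polynomial time. The question connects two lines of research.

**Estimation in convex models.** The Wasserstein distance between mixing measures is a standard way to compare mixtures [24]. It is shown in [6] to be the largest jointly convex extension of a metric on the components, and computational tractability is one of the reasons given there for requiring convexity. With known components the model is convex as well. Efficient estimators of the weights are available under conditioning assumptions [2, 6, 7], and estimation of the mixture density is studied in [13].

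Several general results suggest that convexity should reconcile optimality with computation. A single linear functional of the weights can always be estimated at the minimax rate by convex programming [17, 19]. With Gaussian noise, nearly minimax efficient estimators are known for prediction over the $\ell_1$ ball with any design [29], and for a large class of linear inverse problems [20].

**Computational limits of estimation.** Polynomial-time procedures can need far more data than unrestricted ones [5, 11, 14, 15]. In these examples the parameter set is not convex, and optimizing over it or its convex hull is intractable. Hardness results for mixtures likewise concern unknown components [10, 16] or non-concave posterior objectives [25]. To our knowledge, no such gap has been established for the weights of a mixture whose components are listed explicitly.

The following example indicates how a gap can arise. Index four topics by two signs $(\nu,\nu')$, and let each word reveal one of the two signs. As observed in [6, Appendix A.2.1], the weights are not identifiable: the average of $\nu\nu'$ cannot be seen. Now let each topic occasionally emit a word that shows $\nu\nu'$. Add further topics whose words can cancel this signal, but which emit a signal of their own. That signal can be cancelled in turn, and so on along a chain. We will arrange that the signal cannot die out along the chain, so that it can always be recovered statistically, and that it reaches the end of the chain in encrypted form.

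### 1.1 The estimation problem

A *dictionary* is a matrix $A\in\mathbb R^{p\times K}$ of rank $K$ whose columns $A_k\in\Delta_p$ are called topics. Let $d$ be a metric on the topics. For $r=A\alpha$ and $s=A\beta$ with $\alpha,\beta\in\Delta_K$, Theorem 1 of [6] gives

$$W^S(r,s)=W(\alpha,\beta;d)=\max\{f^\top(\alpha-\beta):\ f_k-f_l\le d(A_k,A_l)\ \text{for all }k,l\}.\tag{1}$$

We observe $N$ independent words from each of $r$ and $s$, and define

$$\operatorname{Risk}_N(\widehat W)=\sup_{\alpha,\beta\in\Delta_K}\mathbb E\,|\widehat W-W^S(r,s)|,\qquad R_N=\inf_{\widehat W}\operatorname{Risk}_N(\widehat W).$$

Both quantities depend on $(A,d)$. An estimator is *efficient* if it is a randomized algorithm that takes as input $A$ and $d$, with rational entries, and the two samples, and runs in time polynomial in the length of this input.

The upper and lower bounds of [6] show that a weighted least squares plug-in attains $R_N$ up to logarithmic factors, under two conditions. A normalized Gram matrix of $A$ must be well conditioned, and all distances between topics must be comparable. Later versions of that paper add lower bounds for unknown topics. Neither gives an optimality statement for a general pair $(A,d)$.

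### 1.2 Our contributions

#### 1.2.1 A factor $K$ in the sample size is sufficient

Theorem 1 shows that, for every $(A,d)$, the maximum likelihood plug-in has risk at most $16R_N$ when given $CKN\log(2KN)$ observations. The proof combines standard tools, and bounds of this type appear for general convex models in [12]. We include it as the benchmark that our lower bound matches.

#### 1.2.2 A factor $K$ in the sample size is necessary

Our main result, Theorem 2, gives dictionaries for which $(\log K)^{O(1)}$ observations suffice statistically, while $K^{1-\delta}$ do not suffice for any efficient estimator. The statistical guarantee holds over the whole simplex, with no sparsity assumption. Every topic has an anchor word, that is, a word that no other topic emits, and $d$ is the total variation distance.

Consequently, no efficient estimator is minimax for all dictionaries, even up to a polynomial change of sample size. The worst-case overhead of maximum likelihood has the best possible exponent.

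Theorem 2 is conditional on a standard cryptographic assumption. Theorem 3 proves the same separation unconditionally for statistical query algorithms. Both are worst-case statements about specially constructed dictionaries.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Delta_K$ for the probability simplex. For nonnegative vectors, $h^2(r,s)=\sum_j(\sqrt{r_j}-\sqrt{s_j})^2$. The constant $C$ may change from line to line.

## 2 Maximum likelihood for an arbitrary dictionary

Let $\widehat\alpha,\widehat\beta\in\Delta_K$ maximize the log-likelihoods of the two samples up to an additive error of $1$, and set $\widehat W_{\rm mle}=W(\widehat\alpha,\widehat\beta;d)$.

**Theorem 1.** *The estimator $\widehat W_{\rm mle}$ can be computed efficiently. There is a universal constant $C$ such that, for every $A$, $d$, $N\ge1$ and $N'\ge CKN\log(2KN)$,*

$$\operatorname{Risk}_{N'}(\widehat W_{\rm mle})\le16R_N .$$

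*Proof.* See Appendix A.1. □

## 3 Computational lower bounds for the Sketched Wasserstein Distance

### 3.1 Statement of the lower bounds

In the problem of learning parity with noise (LPN), a secret $\sigma$ is drawn uniformly from $\mathbb F_2^D$. A sample consists of a uniform $a\in\mathbb F_2^D$ and the bit $\langle a,\sigma\rangle$, flipped with probability $1/4$. Let $\operatorname{Adv}(D,S)$ be the largest difference in acceptance probability, over circuits of size $S$, between $S$ such samples and $S$ samples whose last bits are independent and uniform.

**Assumption 1.** For every constant $C$, $\operatorname{Adv}(D,D^C)\to0$ as $D\to\infty$.

**Assumption 2.** For some $\gamma>0$, $\operatorname{Adv}(D,2^{D^\gamma})\to0$ as $D\to\infty$.

These are the usual polynomial and subexponential forms of the LPN assumption [1, 8]. The best known algorithm takes time $2^{O(D/\log D)}$ [9].

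**Theorem 2.** *Fix $\delta\in(0,1)$ and $\kappa\ge1$, and grant Assumption 1. There is a sequence of dictionaries with $K\to\infty$ and $p\le2K$, in which every topic has an anchor word, such that the following hold when $d$ is the total variation distance.*

*(a) $R_N\le(\log K)^{-\kappa}$ for all $N\ge K^\delta$.*

*(b) Every efficient estimator has $\operatorname{Risk}_N(\widehat W)\ge1/20$ at $N=\lfloor K^{1-\delta}\rfloor$, for all large $K$ in the sequence.*

*Under Assumption 2, the sequence can be chosen so that (a) holds for all $N\ge(\log K)^{C}$, where $C=C(\delta,\kappa,\gamma)$.*

*Proof.* See Appendix A.5. □

**Corollary 1.** *Grant Assumption 1, and fix $\delta\in(0,1)$ and $C\ge1$. No efficient estimator satisfies $\operatorname{Risk}_{N'}(\widehat W)\le(\log K)^CR_N$ for all $(A,d)$ with $K$ large, all $N$, and all $N'\ge K^{1-\delta}N^C$.*

*Proof.* Apply Theorem 2 with $\delta'=\delta/(C+2)$ and $\kappa=C+1$, and take $N=\lceil K^{\delta'}\rceil$ and $N'=\lfloor K^{1-\delta'}\rfloor$. □

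A *statistical query* algorithm [21] with tolerance $\tau$ adaptively chooses vectors $\varphi\in[-1,1]^p$. For each, it receives a number within $\tau$ of $\varphi^\top r$. This models procedures that access about $\tau^{-2}$ observations through averages. We allow the algorithm to know $s$ and to use unlimited computation.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $\kappa\ge1$. Without any hardness assumption, there is a sequence of dictionaries with $K\to\infty$ and the following properties when $d$ is the total variation distance. First, $R_N\le(\log K)^{-\kappa}$ for $N\ge(\log K)^{C(\delta,\kappa)}$. Second, every algorithm that makes polynomially many queries of tolerance $K^{-1/2+\delta}$ has worst-case expected error at least $1/20$ for large $K$.*

*Proof.* See Appendix A.6. □

### 3.2 Construction of the dictionaries

We use several devices from complexity theory: computation on polynomial encodings [26], summation one variable at a time [22], reversible programs with few registers [3, 4], and small-bias sets [23]. Representing a codeword by consistent local marginals is familiar from linear programming decoding [18]. That LPN can hide linear functions of its own secret was observed in [1]. Our contribution is a mixture model that checks local consistency without revealing the codeword, together with an inverse bound that holds for all weights.

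**Parameters.** Fix $\delta\in(0,1)$ and put $\rho=\lceil2/\delta\rceil$. The construction is indexed by an integer $u\to\infty$, and all statements below are for large $u$. Let $B=2^u$ and $b=\lceil\sqrt u\rceil$. Choose a power of two $q$ and an integer $n$ with

$$u^{16}\le q\le2^{u^{1/3}},\qquad 3\le n\le\frac{\delta u}{20\rho\log_2q}.\tag{2}$$

Set

$$w=\rho(n+4)+1,\quad J=q^3,\quad m=q^nJ,\quad \varepsilon=\sqrt{2b/q},\quad \eta=1/q,\quad \theta=1/(4\rho).$$

Let $\mathbb F$ be the field with $q$ elements, with trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$, and fix $H\subset\mathbb F$ of size $b$. Let $V$ be the space of polynomials on $\mathbb F^n$ of degree less than $b$ in each variable. By interpolation, $V\cong\mathbb F^{H^n}$, so the form

$$[a,\sigma]=\sum_{x\in H^n}a(x)\sigma(x)$$

is nondegenerate on $V$. In a pair of dual bases, $\operatorname{Tr}[a,\sigma]$ is the usual inner product on $\mathbb F_2^D$, where $D=b^n\log_2q$. There will be one dictionary for each array $g=(g_{i,e})\in V^{B\times w}$.

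**A reversible program.** A *state* is a map $\Phi=(S,U_1,U_2,U_3,y):\mathbb F^n\to\mathbb F^{4+w}$, where $S\in V$, each of $U_1,U_2,U_3$ has degree less than $2b$ in each variable, and $y\in\mathbb F^w$ is constant. A *label* is the univariate version of a state. Thus the restriction of a state to an axis-parallel line is a label. The set $\Lambda$ of labels has size $q^{7b+w}$, and two distinct labels agree in at most $2b-1$ points.

**Lemma 1.** *There are $L\le11wn^2$ steps, each with a coordinate direction not depending on $g$, and bijections $T_{i,j,\lambda}$ of $\Lambda$, indexed by $i\in[B]$, $j\in[L]$ and the lines $\lambda$ in the direction of step $j$, with the following property. For every $\sigma\in V$ and $y\in\mathbb F^w$ there are states $\Phi_{i,j}$ such that*

$$\Phi_{i,0}=(\sigma,0,0,0,y),\qquad \Phi_{i,j}|_\lambda=T_{i,j,\lambda}(\Phi_{i,j-1}|_\lambda),\qquad \Phi_{i,L}=\big(\sigma,0,0,0,\ y+([g_{i,e},\sigma])_{e\in[w]}\big).$$

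*The bijections can be computed efficiently from $g$.*

Let $\mathcal C=\mathbb F^n\times[J]$, a set of size $m$. We always write its elements as $c=(x,t)$.

**Lemma 2.** *There are vectors $\pi_c\in\mathbb F^{4+w}$, $c\in\mathcal C$, with the following properties. Write $\chi_c(\xi)=(-1)^{\operatorname{Tr}(\pi_c\cdot\xi)}$, and let $\bar\pi_c$ consist of the last $w$ coordinates of $\pi_c$.*

*(i) $|J^{-1}\sum_t\chi_{x,t}(\xi)|\le1/q$ for all $x$ and all $\xi\ne0$.*

*(ii) Any $\rho$ of the vectors $\bar\pi_c$ are linearly independent over $\mathbb F$.*

Both lemmas are proved in Appendix A.2. We fix such vectors from now on.

**Words.** The vocabulary contains:

- one filler word;
- *tags* $(c,1,\pm)$ and $(c,2,\pm)$ for $c\in\mathcal C$;
- *signals* $(i,j,c,\pm)$ for $i\in[B]$, levels $0\le j\le L$, and $c\in\mathcal C$;
- one anchor word for each topic.

**Topics.** There are $K=4m+BLq^{n-1}|\Lambda|$ topics, of two kinds. Each emits its anchor with probability $1/K$, and emits the filler with whatever probability is left unassigned below.

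- A *target topic* $(c,\nu,\nu')$, with $\nu,\nu'\in\{\pm1\}$, emits each of the tags $(c,1,\nu)$ and $(c,2,\nu')$ with probability $(1-\eta-1/K)/2$. For each $i$, it emits $(i,0,c,\nu\nu')$ with probability $\eta/(2LB)$.
- A *relay topic* $(i,j,\lambda,\ell)$, with $\ell\in\Lambda$, emits a signal with probability $\eta$. To do so, it draws $c=(x,t)$ uniformly from $\lambda\times[J]$ and chooses with equal probabilities between
$$\big(i,\,j-1,\,c,\,-\chi_c(\ell(x))\big)\qquad\text{and}\qquad\big(i,\,j,\,c,\,\chi_c((T_{i,j,\lambda}\ell)(x))\big).$$

There are two exceptions for relay topics. If $j=1$ and the $y$-part of $\ell$ is zero, the sign of the first word is replaced by a fair sign. If $j=L$, the sign of the second word is multiplied by an independent sign of mean $\theta$.

The anchors give $A$ rank $K$. In total variation, any two relay topics are within $\eta+1/K$ of each other. Each target topic is at distance at least $(1-\eta-1/K)/2$ from every other topic.

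By (2), we have $(n+w)\log_2q\le6\rho n\log_2q\le0.3\,\delta u$, while $b\log q=o(u)$ and $L=O(u^3)$. It follows that

$$B\le K\le B^{1+\delta/2},\qquad p\le2K,\qquad q^{n+9}\le K^\delta.\tag{3}$$

### 3.3 Finite sample error bounds

For $v\in\mathbb R^K$, let $v_{\mathcal T}$ denote its restriction to the target topics. The next bound is deterministic and holds for signed vectors.

**Proposition 1.** *For every $g$ and every $v\in\mathbb R^K$,*

$$\|v_{\mathcal T}\|_1\le4L\varepsilon\|v\|_1+\Big(5+\frac{2L}{\varepsilon\eta\theta}\Big)\|Av\|_1 .$$

Distinct labels produce nearly orthogonal signals. The signals that a line sends backward and forward therefore have nearly the same Euclidean norm, whatever weights its labels carry. In the proof, the resulting errors add up along the chain and do not multiply.

**Proposition 2.** *For every $g$ and $N\ge q^{n+9}$, there is an estimator $\widetilde\alpha\in\Delta_K$ with*

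$$\sup_{\alpha\in\Delta_K}\mathbb E\,W(\widetilde\alpha,\alpha;d)\le\tfrac12q^{-1/4}.$$

*In particular, $R_N\le q^{-1/4}$.*

Both propositions are proved in Appendix A.3.

### 3.4 Weights that cannot be told apart efficiently

Given $\sigma\in V$ and $y\in\mathbb F^w$, define $\alpha^{\sigma,y}\in\Delta_K$ as follows. Half of its mass is uniform on the relay topics $(i,j,\lambda,\Phi_{i,j-1}|_\lambda)$. If $y=0$, the other half is uniform on all target topics. If $y\ne0$, it is uniform on the target topics with $\nu\nu'=\chi_c(\sigma(x),0,0,0,y)$. Put $\beta=\alpha^{0,0}$.

**Lemma 3.** *For all $g$, $\sigma$ and $y\neq0$,*

$$W(\alpha^{\sigma,0},\beta;d)\le\eta+1/K,\qquad W(\alpha^{\sigma,y},\beta;d)\ge(1-\eta-1/K)/8 .$$

*Moreover, there is a law $Q$ on the non-anchor words, not depending on $(g,\sigma,y)$, under which all signals have fair signs, with the following property. For every $y\in\mathbb F^w$, a draw from $A\alpha^{\sigma,y}$ is an anchor with probability $1/K$. Otherwise it is a draw from $Q$, except that a signal $(i,L,c,\cdot)$ has its sign redrawn with mean $\theta\chi_c(\Phi_{i,L}(x))$.*

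Fix $y^*\ne0$ and $N=\lfloor K^{1-\delta}\rfloor$. Let $\mathbb E_y$ denote expectation when $g$ and $\sigma$ are independent and uniform, and $Y$ consists of $N$ independent words from $A\alpha^{\sigma,y}$.

**Proposition 3.** *If $\Psi(g,Y)\in[-1,1]$ is computed by randomized circuits of size polynomial in $K$, then for some constant $C$,*

$$|\mathbb E_{y^*}\Psi-\mathbb E_0\Psi|\le4\operatorname{Adv}(D,K^C)+o(1).$$

Lemma 3 and Proposition 3 are proved in Appendix A.4.

**Remark 1.** The separation also holds for estimating the mixing measure. Proposition 2 is stated for that problem, and an efficient estimator of the weights would give one of $W^S$ through (1).

**Remark 2.** Under Assumption 2, the hard dictionaries have only $(\log K)^{O(1)}$ target topics. By [19], any one linear combination of their weights can be estimated efficiently at its minimax rate. The $\ell_1$ distance of these weights from $\beta_{\mathcal T}$ cannot, since it equals $0$ at $\alpha^{\sigma,0}$ and $1/2$ at $\alpha^{\sigma,y^*}$.

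## A Proofs

### A.1 Proof of Theorem 1

We omit $d$ from the notation. Let

$$\omega=\sup\{W(\alpha,\alpha'):\ h^2(A\alpha,A\alpha')\le1/(4N)\}.$$

For a pair in this supremum, the laws of the data under $(\alpha,\alpha)$ and $(\alpha,\alpha')$ are within $1/2$ in total variation. Le Cam's two-point bound gives $R_N\ge\omega/4$.

For arbitrary $\alpha,\alpha'$, put $\alpha_t=(1-t)\alpha+t\alpha'$. Then $W(\alpha,\alpha_t)=tW(\alpha,\alpha')$ by (1), and $h^2(A\alpha,A\alpha_t)\le th^2(A\alpha,A\alpha')$ by convexity. Taking $1/t=1+4Nh^2(A\alpha,A\alpha')$ yields

$$W(\alpha,\alpha')\le4R_N\big(1+4Nh^2(A\alpha,A\alpha')\big).\tag{4}$$

We bound the Hellinger error by the usual bracketing argument [27]. Round each coordinate of $\widehat\alpha$ up to a multiple of $1/(KN')$, and call the result $\bar\alpha$. Then $\|\bar\alpha-\widehat\alpha\|_1\le1/N'$. The vector $\bar\alpha$ lies in a fixed set of at most $(KN'+1)^K$ nonnegative vectors $v$ with $\|v\|_1\le1+1/N'$. For each such $v$,

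$$\mathbb E\prod_{k\le N'}\sqrt{\frac{(Av)_{Y_k}}{(A\alpha)_{Y_k}}}=\Big(\frac{1+\|v\|_1-h^2(Av,A\alpha)}2\Big)^{N'}\le\exp\Big(\frac12-\frac{N'h^2(Av,A\alpha)}2\Big).$$

At $v=\bar\alpha$, the product is at least $e^{-1/2}$. Summing over $v$ gives

$$\mathbb E\exp\{N'h^2(A\bar\alpha,A\alpha)/2\}\le e(KN'+1)^K.$$

Since $h^2(A\bar\alpha,A\widehat\alpha)\le1/N'$, Jensen's inequality and the triangle inequality give

$$\mathbb E\,h^2(A\widehat\alpha,A\alpha)\le\frac{6+4K\log(KN'+1)}{N'}\le\frac1{4N}$$

when $C$ is large enough. By (4), $\mathbb EW(\widehat\alpha,\alpha)\le8R_N$. The same holds for $\widehat\beta$, and the risk bound follows.

Finally, restricting all weights to be at least $1/(4KN')$ lowers the maximal log-likelihood by at most $1/3$. On the restricted set, the log-likelihood is concave with a polynomially bounded gradient. The ellipsoid method therefore finds $\widehat\alpha$ and $\widehat\beta$ in polynomial time, and (1) is a linear program. □

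### A.2 Lemmata used in the construction

*Proof of Lemma 1.* For $k\in[n]$, let $(P_kU)(x)$ be the sum of $U$ over the points obtained from $x$ by letting $x_k$ range over $H$. We use three kinds of steps:

1. $U_1\leftarrow U_1+g_{i,e}S$, in direction $1$.
2. $U\leftarrow U+P_kU'$, in direction $k$, where $U,U'$ are distinct registers among $U_1,U_2,U_3$.
3. $y_e\leftarrow y_e+U_3(0,x_2,\dots,x_n)$, in direction $1$.

Each step acts separately on the lines in its direction and respects the degree bounds. Because $\mathbb F$ has characteristic two, it acts on each line as an involution of $\Lambda$. The first two kinds map states to states. So does the third, provided $U_3$ is constant.

For linear operators $P,P'$, the sequence

$$U_2\leftarrow U_2+PU_1,\quad U_3\leftarrow U_3+P'U_2,\quad U_2\leftarrow U_2+PU_1,\quad U_3\leftarrow U_3+P'U_2$$

has the net effect $U_3\leftarrow U_3+P'PU_1$. Apply this identity recursively, permuting the registers as needed. It implements

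$$U_3\leftarrow U_3+P_1\cdots P_nU_1\tag{5}$$

in at most $4^{\lceil\log_2n\rceil}\le4n^2$ steps of the second kind.

For each $e\in[w]$ in turn, perform step 1, then (5), then step 3, then (5), then step 1. When step 3 is performed, $U_3$ is the constant $[g_{i,e},\sigma]$. At the end, $U_1,U_2,U_3$ are zero again. The total number of steps is at most $w(8n^2+3)\le11wn^2$. □

*Proof of Lemma 2.* Draw the $\pi_c$ independently and uniformly. For $\xi\ne0$, the signs $\chi_c(\xi)$ are independent and fair. By Hoeffding's inequality, (i) fails with probability at most $2q^{n+w+4}e^{-q/2}$, which tends to zero by (2).

A fixed nontrivial linear combination of $\rho$ of the $\bar\pi_c$ vanishes with probability $q^{-w}$. Hence (ii) fails with probability at most $m^\rho q^{\rho-w}=1/q$. □

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $z_c=\sum_{\nu,\nu'}\nu\nu'v_{c,\nu,\nu'}$. Fourier inversion on $\{\pm1\}^2$ gives

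$$\sum_{\nu,\nu'}|v_{c,\nu,\nu'}|\le|z_c|+2\sum_\nu\Big|\sum_{\nu'}v_{c,\nu,\nu'}\Big|+\sum_{\nu'}\Big|\sum_\nu v_{c,\nu,\nu'}\Big| .$$

The inner sums, multiplied by $(1-\eta-1/K)/2\ge2/5$, are the tag coordinates of $Av$. Therefore

$$\|v_{\mathcal T}\|_1\le\|z\|_1+5\|Av\|_1,\tag{6}$$

and it remains to bound $\|z\|_1$.

Let $v_{i,j,\lambda}\in\mathbb R^\Lambda$ collect the coordinates of $v$ at the relay topics $(i,j,\lambda,\cdot)$, and let $M_{i,j}=\sum_\lambda\|v_{i,j,\lambda}\|_1$. For $c=(x,t)$, let $\lambda$ be the line through $x$ in the direction of step $j$. Define the incoming and outgoing signals

$$I_{i,j}(c)=\frac1q\sum_\ell v_{i,j,\lambda}(\ell)\,\chi_c(\ell(x)),\qquad O_{i,j}(c)=\frac1q\sum_\ell v_{i,j,\lambda}(\ell)\,\chi_c((T_{i,j,\lambda}\ell)(x)).$$

In $I_{i,1}$, the sum runs only over labels whose $y$-part is nonzero. Also set

$$O_{i,0}(c)=\frac{Jz_c}{BL},\qquad I_{i,L+1}=0,\qquad F_{i,j}=O_{i,j}-I_{i,j+1}\quad(0\le j\le L).$$

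For functions on $\mathcal C$ we use the norms

$$|F|_1=\sum_x\frac1J\sum_t|F(x,t)|,\qquad|F|_2=\sum_x\Big(\frac1J\sum_tF(x,t)^2\Big)^{1/2},\qquad|F|_\infty=\sum_x\max_t|F(x,t)| .$$

*Step 1: mismatches are visible.* By the definition of the topics, $(Av)_{i,j,c,+}-(Av)_{i,j,c,-}$ equals $\eta F_{i,j}(c)/(2J)$ for $j<L$, and $\theta$ times this quantity for $j=L$. Hence

$$\sum_i\sum_{j=0}^L|F_{i,j}|_1\le\frac2{\eta\theta}\|Av\|_1.\tag{7}$$

*Step 2: a step nearly preserves the norm.* Fix a line $\lambda$. For $v'\in\mathbb R^\Lambda$ and $x\in\lambda$, put

$$E(x)=\frac1J\sum_t\Big(\sum_\ell v'(\ell)\chi_{x,t}(\ell(x))\Big)^2 .$$

The diagonal terms of the square sum to $\|v'\|_2^2$. For $\ell\ne\ell'$, Lemma 2(i) bounds the absolute value of the coefficient of $v'(\ell)v'(\ell')$ by $1/q$, unless $\ell(x)=\ell'(x)$. The latter happens for at most $2b-1$ points $x$, where the coefficient is $1$. Thus

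$$\frac1q\sum_{x\in\lambda}\big|E(x)-\|v'\|_2^2\big|\le\frac{2b}q\|v'\|_1^2=\varepsilon^2\|v'\|_1^2 .$$

Using $|\sqrt X-\sqrt{X'}|\le\sqrt{|X-X'|}$ and Jensen's inequality, we obtain

$$\Big|\frac1q\sum_{x\in\lambda}\sqrt{E(x)}-\|v'\|_2\Big|\le\varepsilon\|v'\|_1 .$$

The bijection $T_{i,j,\lambda}$ only permutes coordinates, and deleting coordinates when $j=1$ does not increase either norm of $v'$. Summing over lines therefore gives

$$|I_{i,j}|_2\le\sum_\lambda\|v_{i,j,\lambda}\|_2+\varepsilon M_{i,j}\le|O_{i,j}|_2+2\varepsilon M_{i,j}.\tag{8}$$

*Step 3: summing along the chain.* For $j\ge1$ we have $|F_{i,j}|_\infty\le M_{i,j}+M_{i,j+1}$, where $M_{i,L+1}=0$. For each $x$, the mean square of $F(x,\cdot)$ is at most the product of its maximum and mean absolute values. Consequently $|F|_2\le\varepsilon|F|_\infty+\varepsilon^{-1}|F|_1$, and

$$|O_{i,j}|_2\le|I_{i,j+1}|_2+\varepsilon(M_{i,j}+M_{i,j+1})+\varepsilon^{-1}|F_{i,j}|_1.\tag{9}$$

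Apply (8) and (9) for $j=1,\dots,L$. Since $|\cdot|_1\le|\cdot|_2$ and $\varepsilon\le1$,

$$\frac{\|z\|_1}{BL}=|O_{i,0}|_1\le|F_{i,0}|_1+|I_{i,1}|_2\le4\varepsilon\sum_{j=1}^LM_{i,j}+\frac1\varepsilon\sum_{j=0}^L|F_{i,j}|_1 .$$

Summing over $i$ and using (6) and (7) completes the proof. □

*Proof of Proposition 2.* Let $\Gamma=5+2L/(\varepsilon\eta\theta)$, so that $\Gamma\le CL\rho q^2$. Equip $\mathbb R^K\times\mathbb R^p$ with the norm $4L\varepsilon\|v\|_1+\Gamma\|v'\|_1$.

Fix $f\in\{\pm1\}^{4m}$. By Proposition 1, the functional $(v,Av)\mapsto f^\top v_{\mathcal T}$ has norm at most one on the graph of $A$. The Hahn–Banach theorem provides $\psi_f\in\mathbb R^p$ with

$$\|\psi_f\|_\infty\le\Gamma,\qquad|f^\top v_{\mathcal T}-\psi_f^\top Av|\le4L\varepsilon\|v\|_1\quad\text{for all }v .$$

Let $\widehat r$ be the vector of empirical frequencies. As in [28], let $\widetilde\alpha$ minimize $\max_f|\psi_f^\top(\widehat r-A\alpha')|$ over $\alpha'\in\Delta_K$. Then

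$$\|(\widetilde\alpha-\alpha)_{\mathcal T}\|_1\le8L\varepsilon+2\max_f|\psi_f^\top(\widehat r-r)| .$$

By Hoeffding's maximal inequality, the last maximum has expectation at most $C\Gamma\sqrt{m/N}$.

A potential in (1) can be normalized to vanish at one relay topic. Its absolute value is then at most $\eta+1/K$ on relay topics and at most $1$ on target topics. Since $N\ge mq^6$,

$$\mathbb EW(\widetilde\alpha,\alpha;d)\le8L\varepsilon+\frac{CL\rho}q+2\Big(\eta+\frac1K\Big)=O(u^{13/4}q^{-1/2}).$$

This is at most $q^{-1/4}/2$ for large $u$, because $q\ge u^{16}$. Applying the estimator to both samples gives the bound on $R_N$. □

### A.4 Proof of Proposition 3

By Lemma 3, anchors occur in $Y$ with probability at most $N/K=o(1)$. At this cost, we may assume that $Y$ is generated by drawing $N$ words from $Q$ and redrawing the signs at level $L$.

By (3), $N\le B^{1-\delta/2}$. The probability that some $i$ appears in more than $\rho$ signals of level $L$ is therefore at most $B(N/B)^{\rho+1}=o(1)$. On this event our reduction outputs zero. Otherwise, condition on the draws from $Q$, which are independent of $(g,\sigma)$. Let $\mathcal O$ be the set of pairs $(i,c)$ observed at level $L$.

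Let $E_x\in V$ be defined by $[E_x,\sigma]=\sigma(x)$ for all $\sigma$. Lemma 1 gives

$$\chi_c(\Phi_{i,L}(x))=(-1)^{\operatorname{Tr}[a_{i,c},\sigma]+\operatorname{Tr}(\bar\pi_c\cdot y)},\qquad a_{i,c}=\pi_{c,1}E_x+\sum_{e=1}^w\bar\pi_{c,e}\,g_{i,e}.\tag{10}$$

By Lemma 2(ii), the affine map $g\mapsto(a_{i,c})_{(i,c)\in\mathcal O}$ is surjective. These vectors are thus independent and uniform.

The reduction, which is given $y$, assigns one LPN sample to each pair in $\mathcal O$ and uses its vector as $a_{i,c}$. It then draws $g$ uniformly from the corresponding affine subspace. This produces the correct joint law of $g$ and the vectors. Adding $\operatorname{Tr}(\bar\pi_c\cdot y)$ to the LPN bit gives a sign $\varsigma_{i,c}$. It equals the sign in (10) with probability $3/4$, independently across pairs.

A pair may have been observed $k\le\rho$ times, so we must generate $k$ signs from $\varsigma_{i,c}$. Let $\mu_\pm$ be the law of $k$ independent signs of mean $\pm\theta$. Their likelihood ratios are at most

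$$\Big(\frac{1+\theta}{1-\theta}\Big)^\rho\le e^{2/3}<3 .$$

Hence $\mu'_\pm=(3\mu_\pm-\mu_\mp)/2$ are probability measures, and $\frac34\mu'_\pm+\frac14\mu'_\mp=\mu_\pm$. The reduction draws the $k$ signs from $\mu'_{\varsigma_{i,c}}$ and evaluates $\Psi(g,Y)$.

With genuine LPN samples, $(g,Y)$ has the required law. With uniform bits, the signs $\varsigma_{i,c}$ are independent and fair, so the law of $(g,Y)$ does not depend on $y$.

The reduction has size polynomial in $K$, with the $\pi_c$ hard-wired and all sampling done to total error $o(1)$. Accept with probability $(1+\Psi)/2$, and fix the random coins optimally. This shows that $\mathbb E_0\Psi$ and $\mathbb E_{y^*}\Psi$ are each within $2\operatorname{Adv}(D,K^C)+o(1)$ of the same number. □

#### A.4.1 Proof of Lemma 3

The vectors $\alpha^{\sigma,0}$ and $\beta$ agree on the target topics, which gives the first bound. For $y\ne0$, half of the target topics have no mass under $\alpha^{\sigma,y}$ and total mass $1/4$ under $\beta$. This mass must move a distance of at least $(1-\eta-1/K)/2$, which gives the second bound.

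Under $\alpha^{\sigma,y}$, the index $c$ of a target topic is uniform. Given $c$, each of $\nu$ and $\nu'$ is a fair sign. Thus the probabilities of the tags and of the filler do not depend on $(g,\sigma,y)$.

Put $\zeta=\eta/(4LBm)$, and recall that the lines of each step partition $\mathbb F^n$. Consider the signals $(i,j,c,\cdot)$.

- For $1\le j<L$, the relay topics of step $j$ emit the sign $\chi_c(\Phi_{i,j}(x))$ with total probability $\zeta$. Those of step $j+1$ emit the opposite sign with total probability $\zeta$.
- For $j=0$, the target topics and the relay topics of step $1$ each contribute probability $\zeta$. Their signs are opposite if $y\ne0$, and both are fair if $y=0$.
- For $j=L$, the total probability is $\zeta$, and the sign has mean $\theta\chi_c(\Phi_{i,L}(x))$.

So among the non-anchor words, only the signs at level $L$ depend on $(g,\sigma,y)$. Making these signs fair and conditioning on not drawing an anchor defines $Q$. □

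### A.5 Proof of Theorem 2

Let $q$ be the smallest power of two that is at least $u^{\max(16,\,4\kappa+4)}$. Then $q^{-1/4}\le(\log K)^{-\kappa}$ by (3).

- Under Assumption 1, take the largest $n$ allowed by (2). Then $D\ge u^{n/2}\ge K^{c'}$ for some $c'>0$, and $q^{n+9}\le K^\delta$.
- Under Assumption 2, take $n=\max(3,\lceil4/\gamma\rceil)$. Then $2^{D^\gamma}\ge2^{u^2}$, and $q^{n+9}\le(\log K)^{C(\delta,\kappa,\gamma)}$.

In either case, Proposition 2 gives (a) for every $g$. Also, $\operatorname{Adv}(D,K^C)\to0$ for every constant $C$.

To prove (b), fix an efficient estimator $\widehat W$. We may truncate it to $[0,1]$. Given $g$, we can compute $A$ and $d$ and simulate the second sample from $A\beta$ in time polynomial in $K$. Define

$$\Delta(g)=\mathbb E_{y^*}[\widehat W\mid g]-\mathbb E_0[\widehat W\mid g].$$

Given $g$, we can also draw fresh secrets and simulate independent copies $\widehat W'$ and $\widehat W''$ of the estimator under $y^*$ and $0$, respectively. Proposition 3, applied to $\Psi=\widehat W(\widehat W'-\widehat W'')$, gives $\mathbb E\,\Delta(g)^2\to0$.

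Thus $\Delta(g)\le1/100$ with probability $1-o(1)$. For every such $g$, Lemma 3 implies

$$2\operatorname{Risk}_N(\widehat W)\ge\frac{1-\eta-1/K}8-\Big(\eta+\frac1K\Big)-\Delta(g)\ge\frac1{10}$$

once $u$ is large.

There are countably many efficient estimators. We may therefore choose $k(u)\to\infty$ so slowly that, with positive probability, $\Delta(g)\le1/100$ holds for the first $k(u)$ of them. Selecting one such $g$ for each large $u$ gives the required sequence. □

### A.6 Proof of Theorem 3

Take $q$ as in Appendix A.5 and $n=3$. Proposition 2 gives the bound on $R_N$, and $D\ge u^{3/2}$.

Put $k=\lfloor u^{1/4}\rfloor$. Consider a sequence of $2k$ pairs $(i,c)$ in which some value of $i$ occurs exactly once. Since $\bar\pi_c\ne0$, the sum of the corresponding vectors $a_{i,c}$ in (10) is uniform when $g$ is uniform. As $(Bm)^{2k}2^{-D}\to0$, we may fix a $g$ for which none of these sums vanishes.

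Fix $y\in\{0,y^*\}$ and $\varphi\in[-1,1]^p$. By Lemma 3 and (10), the difference $\varphi^\top(A\alpha^{\sigma,y}-Q)$ is within $2/K$ of $B^{-1}\sum_iZ_i(\sigma)$. Here

$$Z_i(\sigma)=\sum_c\varphi_{i,c}(-1)^{\operatorname{Tr}[a_{i,c},\sigma]},$$

for coefficients that do not depend on $\sigma$ and satisfy $\sum_c|\varphi_{i,c}|\le1$.

Let $\sigma$ be uniform. By the choice of $g$, a product of $2k$ of the $Z_i$ has mean zero whenever some index occurs exactly once. There are at most $B^kk^{2k}$ other products, each bounded by one. With $\tau=K^{-1/2+\delta}$, Markov's inequality and (3) give

$$\mathbb P\big(|\varphi^\top(A\alpha^{\sigma,y}-Q)|>\tau\big)\le\Big(\frac{4k^2}{B\tau^2}\Big)^k\le\big(4k^2K^{-\delta}\big)^k .$$

This is eventually smaller than any fixed negative power of $K$.

Take $s=A\beta$. Answer each query by $\varphi^\top Q$ whenever that answer is valid, and exactly otherwise. Consider the ideal run in which every answer is $\varphi^\top Q$. Its queries are independent of $\sigma$. By a union bound, the actual runs for $y=0$ and $y=y^*$ both coincide with it with probability $1-o(1)$.

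By Lemma 3, the two true distances differ by at least $1/8-o(1)$. For some $\sigma$ and $y$, the expected error is therefore at least $1/16-o(1)$, which exceeds $1/20$ for large $K$. □
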